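# The data cost of permutation symmetry breaking in restricted Boltzmann machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica calculations indicate that a restricted Boltzmann machine learns correlated features in stages: it first finds what they share, and later breaks the permutation symmetry among them. We determine how much later. We study Bayes-optimal learning of a teacher with any fixed number $P$ of hidden units, sending the visible dimension to infinity first. The weights are bounded, sign-symmetric and i.i.d. across visible units, with an arbitrary nonsingular covariance across hidden units. We prove that at large inverse temperature $\beta$ each symmetry $g$ breaks at data density $\exp(\beta^2\tau(g)+O(\ln\beta))$, where $\tau(g)$ is given by explicit quadratic programs. The same programs give the whole learning curve on this exponential scale. Positive correlations make $\tau(g)>0$ for every nontrivial permutation, so cleaner data make the features exponentially harder to tell apart. For binary weights with uniform correlation $q\in(0,1)$ we also find the prefactors. With two units, the threshold is asymptotic to $e^{2\beta^2q}/(8(1-q)\beta^4)$ as $\beta\to\infty$. At fixed $\beta$, it is asymptotic to $\lambda_*e^{4\beta^2q(P-2)}$ as $P\to\infty$, with an explicit $\lambda_*$. For large $P$ the transition is discontinuous whenever $2\beta^2(1-q)^2>1-3q$.

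## 1. Introduction

Unsupervised learning asks a network to recover the features behind unlabeled data. The restricted Boltzmann machine (RBM) couples $N$ visible units to $P$ hidden units, and stores each feature as the weight vector, or receptive field, of one hidden unit. In the teacher-student setting, a teacher RBM at inverse temperature $\beta$ produces $\alpha N$ samples, and one asks how large the data density $\alpha$ must be for a student to learn the receptive fields.

For one hidden unit, the cavity method predicts that learning starts at $\alpha=\beta^{-4}$ [1], and Barra et al. conjectured the same for any finite number of uncorrelated units [2]. Hou, Wong and Huang [3] studied two receptive fields with correlation $q$ and found a sequence of continuous transitions. Spontaneous breaking of the sign symmetry (SSB) reveals the common part of the fields. Permutation symmetry breaking (PSB) later reveals their difference. Since correlation lowers the first threshold, they proposed that weakly correlated features favor learning, and they asked whether the staged picture holds in general. The calculation was extended to the Bayes-optimal student [4] and to any finite $P$ [5]. The onset of learning under likelihood training has been analyzed rigorously [6], and cascades in training time have also been studied [7].

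In [3–5] the first threshold has a closed form, while the later ones are located numerically. Yet the later ones decide when individual features are learned. One clue appears in the last appendix of [3], where the stability analysis has a second root that behaves as $e^{2\beta^2q}/(2(1-q)\beta^4)$. That root was set aside as unphysical, because it diverges as the noise vanishes.

Here we prove that such a divergence is real and follows a general law. Correlated receptive fields couple the teacher's hidden units, so the samples in which they disagree become rare. We assign an explicit cost to each hidden state, and show that at low noise the Bayes-optimal student learns the states in order of cost. This gives the exponent of every symmetry-breaking threshold for any fixed $P$ and any nonsingular correlation matrix (Theorem 1). For uniformly correlated binary weights, we then obtain the PSB threshold with its prefactor for two units at low noise (Theorem 2), and for many units at any fixed noise level (Theorem 3). The lower bounds apply to every learner, including the prior-free student of [3].

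## 2. Model definition and mean-field methods

### 2.1 Model with correlated hidden units

Let $\nu$ be a law on $\mathbb R^P$ with bounded support, invariant under $x\mapsto-x$, with covariance $Q\succ0$. The teacher $\xi\in\mathbb R^{N\times P}$ has independent rows $\xi_i\sim\nu$. Its columns $\xi^\mu$ are the receptive fields. The data are $M=\lfloor\alpha N\rfloor$ independent samples from

$$P_\xi(\sigma)\propto\prod_{\mu=1}^P\cosh\Big(\frac{\beta}{\sqrt N}\,\xi^\mu\cdot\sigma\Big),\qquad \sigma\in\{\pm1\}^N .$$

The Bayes-optimal student $\xi'$ is a sample from the posterior of $\xi$, and its overlap with the teacher is $R=\xi^{\mathsf T}\xi'/N$. The symmetry group $G$ consists of the signed permutation matrices that preserve $\nu$. We always take $N\to\infty$ before any limit in $\beta$ or $P$.

Our main example is the *uniform model* with correlation $q\in(0,1)$. In it, $x_\mu=\eta\zeta_\mu$, where $\eta$ is a uniform sign and the $\zeta_\mu$ are independent signs of mean $\sqrt q$. For $P=2$ this is the teacher of [3].

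We write $X\cdot Y=\operatorname{tr}X^{\mathsf T}Y$, with norm $|\cdot|$. The operator norm is $\|\cdot\|$.

### 2.2 Effective Gaussian channels

For large $N$, the teacher's hidden units have the law

$$\pi(h)\propto e^{\beta^2h^{\mathsf T}Qh/2},\qquad h\in\{\pm1\}^P .$$

Let $\rho$ be $\nu$ or $\pi$, with covariance $\Sigma_\rho$. For $B\succeq0$, observe $x\sim\rho$ through $y=B^{1/2}x+z$, with $z$ standard Gaussian. Write $\langle\cdot\rangle$ or $\langle\cdot\rangle_B$ for the posterior average, and $\Gamma$ for the posterior covariance. Set

$$\psi_\rho(B)=\tfrac12B\cdot\Sigma_\rho-I(x;y),\qquad T_\rho(B)=\mathbb E\langle x\rangle\langle x\rangle^{\mathsf T}.$$

We use the standard derivative formulas [13, 14] and the comparison with the best linear estimator:

$$\nabla\psi_\rho=\tfrac12T_\rho,\qquad DT_\rho(B)[\Delta]=\mathbb E[\Gamma\Delta\Gamma],\qquad T_\rho(B)\succeq\Sigma_\rho-(\Sigma_\rho^{-1}+B)^{-1}.\tag{1}$$

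Thus $\psi_\rho$ is convex, $T_\rho$ is nondecreasing and Lipschitz, and $T_\rho(B)$ is positive definite on the range of $B$.

### 2.3 Replica-symmetric theory of the model

For $0\preceq X\preceq Q$, define the potential

$$\Phi(X)=\alpha\psi_\pi(\beta^2X)-\psi_\nu^*(X),\qquad \psi_\rho^*(X)=\sup_{B\succeq0}\{\tfrac12X\cdot B-\psi_\rho(B)\}.$$

The next two propositions are preparatory. They adapt to the RBM the known theory of finite-rank estimation [8, 9], overlap concentration [10, 11] and channel universality [12]. They are proved in Appendices A–C.

**Proposition 1.** *$\Phi$ has a greatest maximizer $A=A(\alpha)$ in the order $\preceq$. It commutes with $G$, is nondecreasing in $\alpha$, and solves*

$$A=T_\nu(\alpha\beta^2C),\qquad C=T_\pi(\beta^2A).\tag{2}$$

*For all but countably many $\alpha$ it is the only maximizer.*

**Proposition 2.** *Suppose the maximizer is unique. The following hold in probability as $N\to\infty$.*

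*(a) Let $\Pi$ be an orthogonal projection of bounded rank on $\mathbb R^N$, chosen from the data, possibly at random. Then $\xi^{\mathsf T}\Pi\xi/N\preceq A+o(1)$. For some such $\Pi$, $\xi^{\mathsf T}\Pi\xi/N\to A$.*

*(b) Let $g\in G$. If $gA=A$, then $gR-R\to0$ and $Rg-R\to0$. Otherwise both stay bounded away from zero.*

So $A$ is the learnable part of the Gram matrix $Q$ of the receptive fields. The critical data size of a symmetry $g\neq I$ is

$$\alpha_g=\inf\{\alpha: gA(\alpha)\ne A(\alpha)\}.$$

By (b), this is the criterion used in [3]: above $\alpha_g$, applying $g$ changes the overlaps. By (a), below $\alpha_g$ no learner can output a vector correlated with a column of $\xi-\xi g$. This includes the exceptional values of $\alpha$, since data can be discarded.

In the uniform model, commuting with all permutations forces $A=a\Pi_0+b\Pi_\perp$, where $\Pi_0$ projects onto $(1,\dots,1)$ and $\Pi_\perp=I-\Pi_0$. All nontrivial permutations then have the same threshold $\alpha_{\rm PSB}=\inf\{\alpha:b>0\}$. We write $\alpha_{\rm SSB}=\alpha_{-I}$.

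## 3. Results and discussion

Let $e_*=\frac12\max_hh^{\mathsf T}Qh$. Define the *cost* of a hidden state, and the exponent of a symmetry, by

$$c(h)=e_*-\frac12\min_{s\in[-1,1]^P}(2h-s)^{\mathsf T}Q(2h-s),\qquad \tau(g)=\min\{c(h):gh\ne h\}.\tag{3}$$

**Theorem 1.** *Let $\nu$ be as in Section 2.1.*

*(a) There is $K=K(\nu)$ such that, for all $\beta\ge2$ and all $g\in G\setminus\{I\}$,*

$$K^{-1}\beta^{-4}\,e^{\beta^2\tau(g)}\le\alpha_g\le K\beta^{P+2}\,e^{\beta^2\tau(g)} .$$

*(b) Let $t>0$ differ from all the costs. For $x\sim\nu$, let $x_t$ be the conditional mean of $x$ given all the numbers $h\cdot x$ with $c(h)<t$. Then*

$$\lim_{\beta\to\infty}A\big(e^{\beta^2t}\big)=\mathbb E[x_tx_t^{\mathsf T}].$$

The proof is in Appendix D. The learning curve is therefore a staircase: once $\beta^{-2}\ln\alpha$ passes $c(h)$, the student knows the superposition $\xi h$ of receptive fields. Part (b) needs no permutation symmetry, and the costs depend on $\nu$ only through $Q$.

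To interpret the cost, let $e(h)=e_*-\frac12h^{\mathsf T}Qh$, so that $\pi(h)\asymp e^{-\beta^2e(h)}$. We show that

$$e(h)\le c(h)\le2e(h),\tag{4}$$

with $c(h)=e(h)$ exactly when $h_\mu(Qh)_\mu\ge0$ for all $\mu$. Such a state forms its own cluster in the data, and its cost reflects only its rarity. Any other state is masked by more frequent ones, and costs more.

By (4), a symmetry breaks at subexponential cost if and only if it moves a ground state of $\pi$. If all correlations are positive, the ground states are $\pm(1,\dots,1)$, and every nontrivial permutation is exponentially expensive.

**Corollary.** *(i) Suppose $Q$ has nonnegative entries and $\sum_{\mu'\ne\mu}Q_{\mu\mu'}\le Q_{\mu\mu}$ for every $\mu$. View $Q$ as a weighted graph on the hidden units. For a permutation $g\in G\setminus\{I\}$, $\tau(g)$ is twice the least weight of a cut separating some unit $\mu$ from $g\mu$.*

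*(ii) In the uniform model, put $k=q(P-1)$. Then*

$$\lim_{\beta\to\infty}\frac{\ln\alpha_{\rm PSB}}{\beta^2}=\begin{cases}2k,&k\le1,\\ (1+k)^2/2,&1\le k\le3,\\ 4(k-1),&k\ge3.\end{cases}$$

*(iii) The unbroken symmetries $\{g:gA=A\}$ always form a normal subgroup of $G$. Conversely, let $G_0\supsetneq\dots\supsetneq G_L=\{1\}$ be normal subgroups of a finite group $G_0$. There is a binary teacher with $G_0\subset G$ for which, at large $\beta$, the unbroken part of $G_0$ passes through every $G_\ell$.*

The change of regimes in (ii) has the same origin as that in the detection boundary for sparse Gaussian mixtures [15, 16]. Part (iii) shows that the two-stage picture of [3] is a special case of a cascade of arbitrary length.

We next return to two hidden units.

**Theorem 2.** *In the uniform model with $P=2$, for all $\beta>0$,*

$$\alpha_{\rm PSB}\ge\frac{1+e^{2\beta^2q}}{8(1-q)\beta^4}.$$

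*For fixed $q$, the ratio of the two sides tends to $1$ as $\beta\to\infty$.*

The proof is in Appendix E. The root discarded in [3] is asymptotically four times the true Bayes-optimal PSB threshold.

The theorem also limits the benefit of weak correlation. According to [3, 4], correlation lowers the first threshold by at most a constant factor. For $q\gg\beta^{-2}$, it raises the second by a diverging factor.

The delay does not require low noise. Adding hidden units has the same effect. In the uniform model $\alpha_{\rm SSB}\le\beta^{-4}(1+q(P-1))^{-2}$ (Appendix B), so the first threshold tends to zero as $P$ grows. To describe the second, put $v=1-q$ and $i(r)=I(\zeta_1;\sqrt r\,\zeta_1+z)$, and define

$$U(b)=e^{4\beta^2b}-1-4\beta^2b,\qquad J(b)=\sup_{r\ge0}\Big\{i(r)-\frac r2(v-b)\Big\},$$

$$\lambda_*=\inf_{0<b\le v}\frac{2J(b)}{U(b)},\qquad\lambda_0=\frac1{16\beta^4v^2}.$$

**Theorem 3.** *In the uniform model, fix $\beta>0$ and $q\in(0,1)$. Then $0<\lambda_*\le\lambda_0$, and as $P\to\infty$,*

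$$\alpha_{\rm PSB}=(\lambda_*+o(1))\,e^{4\beta^2q(P-2)} .$$

*If $2\beta^2(1-q)^2>1-3q$, then $\lambda_*<\lambda_0$ and the transition is discontinuous for large $P$: there is $b_0>0$, independent of $P$, such that $b=0$ below $\alpha_{\rm PSB}$ and $b\ge b_0$ above it.*

The proof is in Appendix F. The condition holds for every $q$ when $\beta^2\ge1/2$, which includes the value $\beta=1$ used in [3]. It holds for every $\beta$ when $q\ge1/3$. The continuous PSB transition reported for two units therefore does not persist in wide machines. The criterion is of the skewness type familiar from low-rank estimation [17], and the jump resembles specialization in committee machines [18].

## 4. Summary

We have determined the data sizes at which a Bayes-optimal RBM resolves correlated features. First, at low noise, learning is a cascade ordered by the cost (3), for any fixed number of hidden units. Second, for uniformly correlated binary features, the PSB threshold grows exponentially in both $\beta^2$ and $P$, and we found its prefactor in two limits. Third, in wide machines the transition is first order over a large range of parameters.

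Three questions remain open. Appendix F shows that the iteration (2) contracts small $b$ until the prefactor reaches $\lambda_0$. We therefore expect message passing to fail between $\lambda_*$ and $\lambda_0$, but we prove no computational lower bound. For the prior-free student of [3] we prove only the lower bounds, and we do not treat its intermediate student-side PSB phase. Finally, we do not let $P$ or $\beta$ grow with $N$.

## Appendix A. Computation of the free energy

Throughout the appendices, $K$ denotes a constant that may change from line to line.

**Decoupling the hidden units.** Restore the hidden states $h^a$ of the samples, as the rows of an $M\times P$ matrix $\mathbf h$. Given $\xi$, they are independent with law $\pi_\xi(h)\propto\prod_i\cosh(\beta\xi_i\cdot h/\sqrt N)$. Given $(\xi,\mathbf h)$, the signs $\sigma_i^a$ are independent with means $\tanh u_{ia}$, where $u_{ia}=\beta\xi_i\cdot h^a/\sqrt N$.

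Call this joint law $\mathbb P$, and let $\mathbb P_0$ be the law with $\pi$ in place of $\pi_\xi$. Expanding $\ln\cosh$ gives

$$|\ln(\pi_\xi/\pi)|\le K\big(|\xi^{\mathsf T}\xi/N-Q|+1/N\big).$$

Hence $\mathbb E\,{\rm KL}(\pi_\xi\|\pi)=O(1/N)$ and ${\rm KL}(\mathbb P\|\mathbb P_0)=O(1)$. By the chain rule, adjoining a posterior sample to each model at most doubles this divergence. Bounded divergence implies that events of vanishing $\mathbb P_0$-probability have vanishing $\mathbb P$-probability. So it suffices to prove Proposition 2 under $\mathbb P_0$, which we use from now on.

**Enriched model.** Keep each $\sigma_i^a$ independently with probability $p$. Also reveal $\xi D^{1/2}+Z$ and $\mathbf hD'^{1/2}+Z'$, where $D,D'\succeq0$ and $Z,Z'$ are standard Gaussian. Let $\Omega$ be the likelihood ratio of the observations against uniform signs and pure Gaussian noise, and let $F_N=N^{-1}\mathbb E\ln\Omega$. With $\bar\xi=\langle\xi\rangle/\sqrt N$ and $\bar h=\langle\mathbf h\rangle/\sqrt M$, the derivative formulas in (1) give

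$$\nabla_DF_N=\tfrac12\mathbb E\,\bar\xi^{\mathsf T}\bar\xi,\qquad\nabla_{D'}F_N=\tfrac M{2N}\mathbb E\,\bar h^{\mathsf T}\bar h.\tag{A.1}$$

Both matrices increase when observations are added.

**Lemma A.** *Locally uniformly in $(p,D,D')$,*

$$F_N\to f(p,D,D')=\max_{0\preceq X\preceq Q}\Big\{\alpha\psi_\pi(p\beta^2X+D')+\tfrac12X\cdot D-\psi^*_\nu(X)\Big\}.$$

*For $p=1$ and bounded $D,D'$, $\operatorname{Var}\ln\Omega=O(N)$.*

*Proof.* Replace the binary observations, one at a time, by $\sqrt p\,u_{ia}+z_{ia}$. The quantity $NF_N$ is a relative entropy with respect to a product measure. Given all other observations $O$, the entry $(i,a)$ contributes

$$\tfrac p2\,\mathbb E\big(\mathbb E[u_{ia}|O]\big)^2+O(N^{-2})\tag{A.2}$$

in either channel. For the binary channel, this holds because a sign of mean $m$ has relative entropy $m^2/2+O(m^4)$. For the Gaussian channel it follows from the derivative formulas, since $u_{ia}=O(N^{-1/2})$. So the replacement changes $F_N$ by $O(1/N)$.

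We now use [9, Theorem 1.1] for tensors of order two. It concerns a random matrix $\mathsf X$ with $n$ rows and entries in $[-1,1]$, observed through $\sqrt{2t/n}\,\mathsf X^{\otimes2}\mathsf a+W$ and $\mathsf X\sqrt{2k}+Z$ with standard Gaussian noise. Suppose the mean free energy at $t=0$ converges to a $C^1$ function $\Psi(k)$. Suppose also that the deviation of the free energy from its mean, in supremum norm on compact sets, tends to zero in $L^2$. Then the mean free energy converges to

$$\sup_{Y\succeq0}\inf_{k'\succeq0}\{Y\cdot(k-k')+\Psi(k')+t\,\mathsf a\mathsf a^{\mathsf T}\cdot Y^{\otimes2}\}.$$

After rescaling, take $\mathsf X=\operatorname{diag}(\xi,\mathbf h)$ and $n=N+M$. Choose $\mathsf a$ to pair column $\mu$ with column $P+\mu$. The last term is then $t\,Y_{11}\cdot Y_{22}$, and $(1+\alpha)\Psi(k)=\psi_\nu(2k_{11})+\alpha\psi_\pi(2k_{22})$. The rows are independent and bounded, so concentration follows as usual from the Efron–Stein and Gaussian Poincaré inequalities and Hölder continuity in $(t,k)$. The limit of $F_N$ is thus

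$$\sup_{X,Y\succeq0}\Big\{\tfrac{\alpha}2\,Y\cdot(p\beta^2X+D')+\tfrac12X\cdot D-\psi_\nu^*(X)-\alpha\psi_\pi^*(Y)\Big\}.$$

Maximizing over $Y$ gives $f$, since $\psi_\nu^*(X)=\infty$ unless $X\preceq Q$. The convergence is locally uniform because the derivatives of $F_N$ are bounded.

For the variance, generate the signs by thresholding independent uniform variables. Flipping one sign changes $\ln\Omega$ by $O(N^{-1/2})$. Resampling one row of $\xi$ or $\mathbf h$ flips a number of signs whose second moment is $O(N)$. Resampling one row of $\xi$, $\mathbf h$, $Z$ or $Z'$ changes the side-information term by $O(1)$ in $L^2$. Efron–Stein gives the claim. ∎

## Appendix B. Derivation of the saddle-point equations

**Proof of Proposition 1.** The first step is a form of [9, Proposition 3.9]. By the envelope theorem, the derivative of $2f(1,\cdot,0)$ at $0$ in the direction $\Delta\succeq0$ is

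$$\chi(\Delta)=\max\{X\cdot\Delta: X\text{ maximizes }\Phi\}.$$

This function is subadditive. Since (A.1) increases with the observations, $\chi$ is also superadditive, and it is nondecreasing in $\alpha$.

Let $A$ attain $\chi(I)$. For $0\preceq\Delta\preceq I$,

$$A\cdot\Delta+A\cdot(I-\Delta)=\chi(I)=\chi(\Delta)+\chi(I-\Delta).$$

Hence $A\cdot\Delta=\chi(\Delta)$. So $A$ is the greatest maximizer, and it is nondecreasing in $\alpha$. As $\Phi(gXg^{\mathsf T})=\Phi(X)$, it commutes with $G$.

Put $C=T_\pi(\beta^2A)$, $B=\alpha\beta^2C$ and $X=T_\nu(B)$. Convexity gives $\psi_\nu^*(X)=\frac12X\cdot B-\psi_\nu(B)$ and

$$\Phi(X)-\Phi(A)\ge\psi_\nu(B)+\psi_\nu^*(A)-\tfrac12A\cdot B\ge0 .$$

Thus $X$ is a maximizer, so $X\preceq A$, and equality holds throughout. Equality means that $B$ attains the supremum defining $\psi_\nu^*(A)$. Differentiating there in positive semidefinite directions gives $A\preceq T_\nu(B)=X$. This proves (2).

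The function $\alpha\mapsto\max\Phi$ is convex, hence differentiable outside a countable set. At a point of differentiability, all maximizers have the same value of $\psi_\pi(\beta^2X)$. This function is strictly increasing in $X$, because $T_\pi(B)$ is positive definite on the range of $B$. Hence every maximizer equals $A$. ∎

**A test for unbroken symmetry.** Let $\Pi_g$ project onto the orthogonal complement of the vectors fixed by $g\in G$. We claim that

$$\alpha\beta^4\cdot\mathbb E_\nu|\Pi_gx|^4\cdot\mathbb E\big\langle|\Pi_gh|^2\big\rangle_{\beta^2Q}^2<1\quad\Longrightarrow\quad gA=A.\tag{B.1}$$

Let $\rho$ be $\nu$ or $\pi$, let $B$ commute with $g$, and put $B_t=(I-\Pi_g)B+t\Pi_gB$. Averaging over the powers of $g$ shows that $\Pi_gx$ has conditional mean zero given $(I-\Pi_g)x$. So $\operatorname{tr}\Pi_gT_\rho(B_0)=0$. By (1),

$$\frac d{dt}\operatorname{tr}\Pi_gT_\rho(B_t)\le\|\Pi_gB\|\,\mathbb E(\operatorname{tr}\Pi_g\Gamma)^2\le\|\Pi_gB\|\,\mathbb E\langle|\Pi_gx|^2\rangle_{B_t}^2 .$$

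By Jensen's inequality, the last expectation increases with the information in the channel. Integrate over $t\in[0,1]$ and apply the result to both equations in (2). This bounds $\operatorname{tr}\Pi_gA$ by itself times the left side of (B.1), which proves the claim.

**A stability test.** Evaluate $DT_\nu$ at $B=\alpha\beta^2C$ and $DT_\pi$ at $\beta^2A$. Suppose a nonzero $\Delta\succeq0$ is an eigenvector of both, with positive eigenvalues $\kappa_\nu$ and $\kappa_\pi$. Then

$$\alpha\beta^4\kappa_\nu\kappa_\pi\le1.\tag{B.2}$$

Indeed, for $X_t=T_\nu(B+t\Delta)$,

$$\frac d{dt}\Phi(X_t)=\tfrac12\big(\alpha\beta^2T_\pi(\beta^2X_t)-B-t\Delta\big)\cdot\dot X_t=\tfrac t2\,\kappa_\nu(\alpha\beta^4\kappa_\nu\kappa_\pi-1)|\Delta|^2+o(t),$$

and $X_0=A$ is a maximizer.

In the uniform model, $Q$ has the eigenvalue $a_*=1+q(P-1)$ along $(1,\dots,1)$. The corresponding eigenvalue of $\Sigma_\pi$ is at least $1$, because $\pi$ tilts the uniform law by an increasing function of $(\sum_\mu h_\mu)^2$. Applying (B.2) at $A=0$ with $\Delta=\Pi_0$ gives $\alpha_{\rm SSB}\le\beta^{-4}a_*^{-2}$. Also, by (1),

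$$\Pi_0\cdot T_\pi(s_0\Pi_0+s\Pi_\perp)\ge s_0/(1+s_0).\tag{B.3}$$

## Appendix C. Computation of the overlap

We prove Proposition 2. By uniqueness and the envelope theorem,

$$f(p,D,D')=f(1,0,0)+\tfrac12\big[\alpha\beta^2(p-1)A\cdot C+A\cdot D+\alpha C\cdot D'\big]+o(1-p+|D|+|D'|).\tag{C.1}$$

Write $\approx$ when a difference tends to zero in probability as $N\to\infty$ and then $\varepsilon\to0$. The derivatives (A.1) are monotone, so they lie between difference quotients of step $\varepsilon$. Lemma A and (C.1) then give, at $p=1$,

$$\mathbb E\,\bar\xi^{\mathsf T}\bar\xi\approx A,\qquad\mathbb E\,\bar h^{\mathsf T}\bar h\approx C,\qquad\text{uniformly for }\varepsilon I\preceq D,D'\preceq3\varepsilon I.\tag{C.2}$$

**Thermal fluctuations.** Let $\Gamma$ now be the posterior covariance of all entries of $(\xi,\mathbf h)$. Along $D=D'=sI$, the derivative of $\mathbb E(|\langle\xi\rangle|^2+|\langle\mathbf h\rangle|^2)$ is $\mathbb E|\Gamma|^2$. We can therefore fix $s=s_N\in[\varepsilon,2\varepsilon]$ with $\mathbb E|\Gamma|^2\le KN/\varepsilon$. In particular, $\mathbb E\|\Gamma\|=o(N)$.

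Let $w$ be a matrix of bounded norm $|w|$ that is independent of $\xi$ given the observations, and let $\Theta=\xi\mathbf h^{\mathsf T}/\sqrt{NM}$. Then

$$w^{\mathsf T}\xi/\sqrt N\approx w^{\mathsf T}\bar\xi,\qquad\langle\Theta\rangle\approx\bar\xi\bar h^{\mathsf T}.\tag{C.3}$$

The first difference has mean square at most $K\mathbb E\|\Gamma\|/N$. The second has squared norm at most $P|\Gamma|^2/(NM)$.

**Disorder fluctuations.** Fix a unit vector $u\in\mathbb R^P$. Observe in addition $t\,\xi u+W_t$ for $t\le\varepsilon$, with $W$ a Brownian motion. This adds $tuu^{\mathsf T}$ to $D$. Let $m_t$ be the posterior mean of $\xi u$. Itô's formula gives

$$\ln\Omega_\varepsilon-\ln\Omega_0=\frac12\int_0^\varepsilon|m_t|^2dt+\int_0^\varepsilon m_t\cdot d\widetilde W_t ,$$

where $\widetilde W$ is the innovation process. By Lemma A and the Itô isometry, the time average of $|m_t|^2/N$ concentrates at its mean.

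Since $m_t$ is a martingale, (C.2) gives $\mathbb E|m_t-m_0|^2/N\approx0$. Therefore $|m_0|^2/N\approx u^{\mathsf T}Au$. The same argument applies to $\mathbf hu$, and polarization yields

$$\bar\xi^{\mathsf T}\bar\xi\approx A,\qquad\bar h^{\mathsf T}\bar h\approx C.\tag{C.4}$$

**Removing the side information.** Let $\widehat\Theta=\mathbb E[\Theta|\text{data}]$. The free energy is affine in the retention probability of each entry. So (A.2) and Jensen's inequality give, for all $p\le1$,

$$\partial_pF_N(p,0,0)\le\tfrac{\beta^2M}{2N}\mathbb E|\widehat\Theta|^2+O(1/N).$$

With (C.1), this yields $\liminf\mathbb E|\widehat\Theta|^2\ge A\cdot C$. On the other hand, (C.3) and (C.4) give $\mathbb E|\langle\Theta\rangle|^2\approx A\cdot C$. Since $\widehat\Theta$ is a conditional expectation of $\langle\Theta\rangle$, we conclude that

$$\widehat\Theta\approx\bar\xi\bar h^{\mathsf T},\qquad\widehat\Theta\widehat\Theta^{\mathsf T}\approx\bar\xi C\bar\xi^{\mathsf T}.\tag{C.5}$$

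**Part (a).** By (C.3) and (C.4),

$$\xi^{\mathsf T}\Pi\xi/N\approx\bar\xi^{\mathsf T}\Pi\bar\xi\preceq\bar\xi^{\mathsf T}\bar\xi\approx A.$$

For equality, let $\Pi$ project onto the leading $\operatorname{rank}A$ eigenvectors of $\widehat\Theta\widehat\Theta^{\mathsf T}$. The matrix $C$ is positive definite on the range of $A$. So (C.4), (C.5) and eigenspace perturbation give $\Pi\bar\xi\approx\bar\xi$.

**Part (b).** Give the posterior sample its own side information, with posterior mean $\bar\xi'$. Given the data, the primed and unprimed systems are independent copies. Applying (C.3) twice gives $R\approx\bar\xi^{\mathsf T}\bar\xi'$.

If $gA=A$, then $(I-g)\bar\xi^{\mathsf T}\approx0$ by (C.4), so $(I-g)R\to0$. In general, (C.5) gives $\bar\xi'C\bar\xi'^{\mathsf T}\approx\bar\xi C\bar\xi^{\mathsf T}$, and hence $RCR^{\mathsf T}\to ACA$. If $gA\ne A$, then $(I-g)ACA(I-g)^{\mathsf T}\ne0$, so $(I-g)R$ stays away from zero. Finally, $R^{\mathsf T}$ has the same law as $R$. ∎

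## Appendix D. Derivation of the critical data sizes at low noise

Here $\beta\ge2$, and constants depend only on $\nu$. The key step identifies the cost with the probability that a hidden state both occurs and is recognized.

**Lemma D.** *Let $p_h$ be the posterior probability of $h$ in the channel with prior $\pi$ and $B=\beta^2Q$. Then*

$$\mathbb E\,p_h^2\le e^{-\beta^2c(h)},\qquad T_\pi(\beta^2Q)\preceq2^P\sum_he^{-\beta^2c(h)}hh^{\mathsf T}.\tag{D.1}$$

*Moreover, for every $h$,*

$$T_\pi\big((\beta^2-1)Q\big)\succeq K^{-1}\beta^{-P}e^{-\beta^2c(h)}hh^{\mathsf T}.\tag{D.2}$$

*Proof.* Let $\varphi_B$ be the density of $\mathcal N(0,B)$. The pair $(h,w)$, with $w=B^{1/2}y$, has density $\omega_he^{h\cdot w}\varphi_B(w)$, where $\omega_h=\pi(h)e^{-h^{\mathsf T}Bh/2}$.

For $B=\beta^2Q$, the weight $\omega_h$ does not depend on $h$ and is at most $e^{-\beta^2e_*}$. For every $s\in[-1,1]^P$ we have $\sum_{h'}e^{h'\cdot w}\ge e^{s\cdot w}$. Hence

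$$\mathbb E\,p_h^2\le e^{-\beta^2e_*}\int e^{(2h-s)\cdot w}\varphi_B(w)\,dw=e^{-\beta^2e_*+\beta^2(2h-s)^{\mathsf T}Q(2h-s)/2}.$$

Optimizing over $s$ gives the first bound. The second follows by applying Cauchy–Schwarz to $\langle u\cdot h\rangle=\sum_h(u\cdot h)p_h$.

For (D.2), write $\|m\|_1=\max_s s\cdot m$. The minimax theorem gives

$$c(h)=e_*+\min_{m\in\mathbb R^P}\big\{\tfrac12m^{\mathsf T}Q^{-1}m+\|m\|_1-2h\cdot m\big\}.$$

Let $m$ be the minimizer and take $B=(\beta^2-1)Q$. Then $\omega_{h'}\asymp e^{-\beta^2e_*}$ for all $h'$, and

$$u^{\mathsf T}T_\pi(B)u=\int\frac{\big(\sum_{h'}(u\cdot h')\,\omega_{h'}e^{h'\cdot w}\big)^2}{\sum_{h'}\omega_{h'}e^{h'\cdot w}}\,\varphi_B(w)\,dw .$$

Restrict the integral to $w=\beta^2m+\delta$ with $\delta\in[0,1]^P$. There the denominator is at most $Ke^{\beta^2(\|m\|_1-e_*)}$, and $\varphi_B(w)\ge K^{-1}\beta^{-P}e^{-\beta^2m^{\mathsf T}Q^{-1}m/2}$.

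The terms in the numerator cannot cancel throughout this box. The $2^P$ functions $\delta\mapsto e^{h'\cdot\delta}$ are linearly independent, so their Gram matrix on $[0,1]^P$ is positive definite. The numerator therefore integrates to at least $K^{-1}(u\cdot h)^2e^{2\beta^2(h\cdot m-e_*)}$. Combining the three bounds proves (D.2). ∎

**An error bound.** Put $\Delta=Q-A$ and $X=T_\nu(\alpha\beta^2I)$. By (1), $Q-X\preceq I/(\alpha\beta^2)$, so $\alpha[\psi_\pi(\beta^2Q)-\psi_\pi(\beta^2X)]\le P/2$. Also, $\psi_\nu^*(X)$ is at most the mutual information of the channel defining $X$, hence at most $\frac P2\ln(1+\alpha\beta^2\|Q\|)$. Since $\Phi(A)\ge\Phi(X)$ and $\psi_\nu^*\ge0$,

$$\alpha\big[\psi_\pi(\beta^2Q)-\psi_\pi(\beta^2A)\big]\le K\ln(2+\alpha\beta^2).$$

The bracket equals $\frac{\beta^2}2\int_0^1\Delta\cdot T_\pi(\beta^2(Q-s\Delta))\,ds$. Keeping only $s\le\beta^{-2}$ and using $\Delta\preceq Q$, we see that it is at least $\frac12\Delta\cdot T_\pi((\beta^2-1)Q)$. By (D.2), for every $h$,

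$$h^{\mathsf T}(Q-A)h\le K\beta^Pe^{\beta^2c(h)}\,\frac{\ln(2+\alpha\beta^2)}\alpha.\tag{D.3}$$

**Proof of Theorem 1(a).** We have $\langle|\Pi_gh|^2\rangle\le P\sum_{h:gh\ne h}p_h$. By (D.1), the left side of (B.1) is at most $K\alpha\beta^4e^{-\beta^2\tau(g)}$. This gives the lower bound.

For the upper bound, choose $h$ with $u=h-gh\neq0$ and $c(h)=\tau(g)$. Note that $c(gh)=c(h)$. Take $\alpha=K'\beta^{P+2}e^{\beta^2\tau(g)}$ with $K'$ large. Applying (D.3) to $h$ and $gh$ gives $u^{\mathsf T}(Q-A)u<u^{\mathsf T}Qu$. So $A(I-g)\ne0$, which means $gA\ne A$. ∎

**Proof of Theorem 1(b).** By (2) and (D.1), $A\preceq T_\nu(B_1+B_2)$, where $B_1$ and $B_2$ are the sums of $2^P\alpha\beta^2e^{-\beta^2c(h)}hh^{\mathsf T}$ over $c(h)<t$ and $c(h)>t$ respectively. We have $B_2\to0$, and $T_\nu$ is Lipschitz. The channel $B_1$ sees $x$ only through the numbers $h\cdot x$ with $c(h)<t$. Hence $A\preceq\mathbb E[x_tx_t^{\mathsf T}]+o(1)$.

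Conversely, $Q-A$ is the error matrix of the channel $\alpha\beta^2C$. By (D.3), this channel estimates each $h\cdot x$ with $c(h)<t$ with vanishing mean square error. The same then holds for $x_t$, which is an $L^2$ limit of Lipschitz functions of these numbers. Using the estimate of $x_t$ as an estimate of $x$ gives $Q-A\preceq Q-\mathbb E[x_tx_t^{\mathsf T}]+o(1)$. ∎

**Proof of (4).** Taking $s=h$ in (3) gives $c(h)\ge e(h)$. By the first-order conditions, this choice is optimal exactly when $h_\mu(Qh)_\mu\ge0$ for all $\mu$. The upper bound follows from

$$(2h-s)^{\mathsf T}Q(2h-s)\ge2h^{\mathsf T}Qh-s^{\mathsf T}Qs\ge2h^{\mathsf T}Qh-2e_* .\qquad∎$$

**Proof of the Corollary.** (i) Diagonal dominance gives $h_\mu(Qh)_\mu\ge0$ for all $h$ and $\mu$, so $c=e$. Moreover, $e(h)$ is twice the weight of the cut between the positive and negative entries of $h$.

(ii) Let $h=(-1,1,\dots,1)$ and $y=2h-s$, so that $y_1\in[-3,-1]$ and the other entries lie in $[1,3]$. The first-order conditions hold at $y=(-\bar k,1,\dots,1)$, where $\bar k$ is the point of $[1,3]$ nearest to $k$. So

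$$c(h)=\tfrac12(1+2k+2k\bar k-\bar k^2),$$

which is the stated function.

Every nontrivial permutation moves some state with one minority spin, and it fixes the constant states. It remains to exclude states with at least two minority spins, which exist only for $P\ge4$. For such a state, $s=h$ gives $y^{\mathsf T}Qy\le vP+q(P-4)^2$. For the single flip above, every admissible $y$ has $|y|^2\ge P$ and $\sum_\mu y_\mu\ge P-4$, which gives the reverse inequality. So single flips are cheapest.

(iii) Normality holds because $A$ commutes with $G$. For the converse, index the hidden units by $G_0$, acting by left multiplication, and fix $\delta<P^{-2}$. For $\mu\ne\mu'$, set $Q_{\mu\mu'}=\delta^{L-\ell}$ when $\mu^{-1}\mu'\in G_\ell\setminus G_{\ell+1}$. Take

$$\nu(x)=2^{-P}\Big(1+\sum_{\mu<\mu'}Q_{\mu\mu'}x_\mu x_{\mu'}\Big),\qquad x\in\{\pm1\}^P.$$

If $g\in G_\ell\setminus G_{\ell+1}$, normality gives $Q_{\mu,g\mu}=\delta^{L-\ell}$ for every $\mu$. The cut around the coset $\mu G_{\ell+1}$ separates $\mu$ from $g\mu$ and has weight at most $P^2\delta^{L-\ell}$. By (i), $\tau(g)/2\in[\delta^{L-\ell},P^2\delta^{L-\ell}]$. These intervals are disjoint and increase with $\ell$, so Theorem 1(a) gives the claim. ∎

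## Appendix E. The critical data size for two hidden units

Let $g$ exchange the two units, and put $\epsilon=\pi(h_1\ne h_2)=1/(1+e^{2\beta^2q})$. Then $\mathbb E|\Pi_gx|^4=2(1-q)$ and $\mathbb E\langle|\Pi_gh|^2\rangle^2\le4\epsilon$. The lower bound in Theorem 2 follows from (B.1).

Now let $\alpha$ be $1+\delta$ times that bound, with $\delta>0$ fixed. Suppose that $b=0$ along a sequence $\beta\to\infty$. By (D.3) with $h=(1,1)$, $a\to1+q$. By symmetry and (B.3), $\alpha\beta^2C=r_0\Pi_0$ with $r_0\to\infty$.

Both channels in (2) then observe only the sum of the two coordinates. Their posterior covariances commute with $\Pi_\perp$, so (B.2) applies with $\Delta=\Pi_\perp$ and

$$\kappa_\nu=4\,\mathbb E\big[\mathbb P(x_1\ne x_2|y)^2\big],\qquad\kappa_\pi=4\epsilon\,\mathbb E\big[\mathbb P(h_1\ne h_2|y)\,\big|\,h_1\ne h_2\big].$$

As $r_0\to\infty$, $\kappa_\nu\to2(1-q)$. Given $h_1\ne h_2$, the observation is a standard Gaussian $z$, and the posterior odds of $h_1\neq h_2$ are

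$$\frac{e^{\beta^2(a-2q)}}{\cosh(\beta\sqrt{2a}\,z)}.$$

These odds tend to infinity because $a-2q\to1-q>0$. So $\kappa_\pi\sim4\epsilon$ and $\alpha\beta^4\kappa_\nu\kappa_\pi\to1+\delta$, contradicting (B.2). ∎

## Appendix F. The critical data size for many hidden units

Put $\alpha=\lambda e^{4\beta^2q(P-2)}$, with $\lambda$ in a compact subset of $(0,\infty)$. Constants may depend on this set, on $\beta$ and on $q$. Limits are taken as $P\to\infty$.

**Step 1: the common component is known.** We can write

$$\psi_\nu^*(X)=\sup_{B\succeq0}\{I(x;y)-\tfrac12(Q-X)\cdot B\},\tag{F.1}$$

so $0\le\psi_\nu^*\le P\ln2$. Comparing $A$ with $a_*\Pi_0+b\Pi_\perp$ and using (B.3) gives

$$\frac\alpha2\int_{\beta^2a}^{\beta^2a_*}\frac{s\,ds}{1+s}\le P\ln2 .$$

Hence $a\ge a_*-1$ for large $P$. Write $\alpha\beta^2C=r_0\Pi_0+r\Pi_\perp$. By (B.3) again, $r_0$ is exponentially large in $P$.

**Step 2: an identity.** Let $\rho$ be an exchangeable law on $\{\pm1\}^P$, and let $B=s_0\Pi_0+s\Pi_\perp$. Put $d=(x_1-x_2)/2$, $w=B^{1/2}y$ and $\omega=w_1-w_2$. Given $x$, we have $\omega\sim\mathcal N(2sd,2s)$.

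Exchanging the first two coordinates in the posterior shows that $\langle d\rangle=\langle d^2\rangle\tanh\omega$. So the eigenvalue of $T_\rho(B)$ on the range of $\Pi_\perp$ is

$$T_\rho^\perp=2\,\mathbb E\big[\langle d^2\rangle^2\tanh^2\omega\big]=2\,\mathbb E\big[d^2\langle d^2\rangle\tanh^2\omega\big].\tag{F.2}$$

**Step 3: the hidden side.** We claim that, uniformly in $a\in[a_*-1,a_*]$ and $b\in[0,v]$,

$$\alpha\beta^2\,T_\pi^\perp(\beta^2a\Pi_0+\beta^2b\Pi_\perp)=(1+o(1))\,\lambda U'(b).\tag{F.3}$$

Put $\theta=\beta^2(a-b)/P$, $S(h)=\sum_\mu h_\mu$ and $\epsilon=e^{-2\beta^2q(P-1)}$. The posterior weight of $h'$ is proportional to

$$\exp\big(w\cdot h'+jS(h')^2/2\big),\qquad j=\beta^2q-\theta=O(1/P).$$

Flipping one spin therefore changes the quadratic term by $O(1)$.

Condition on $d\ne0$, and write $|S(h)|=P-2-2n$. Counting configurations shows that $\pi(d\ne0)\sim2\epsilon$, and that each value of $n$ has conditional probability at most $(Pe^{-\beta^2q(P-2)})^n$. Also, $w_1+w_2=2\theta S(h)+\gamma$, where $\gamma\sim\mathcal N(0,2\beta^2b+4\theta)$ is independent of $(h,\omega)$.

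Let $Y=\langle d^2\rangle/(2\epsilon\cosh\omega)$. Compare each $h'$ having $h_1'\ne h_2'$ with the state in which both entries equal $\operatorname{sgn}(w_1+w_2)$. This gives $\langle d^2\rangle\le K\cosh\omega\,e^{-|w_1+w_2|}$, and hence $Y\le Ke^{4\theta n+|\gamma|}$. So $Y$ is bounded in $L^4$.

With probability tending to one, $n=0$. By symmetry, suppose $S(h)=P-2$. Each $w_\mu$ is then $\beta^2qP+O(1)$ plus a Gaussian of bounded variance. Thus, for each value of $(h_1',h_2')$, the posterior sum over the other spins is $1+o(1)$ times its all-plus term, in probability. It follows that

$$\langle d^2\rangle=(1+o(1))\,2\cosh\omega\;e^{-(w_1+w_2)-2j(P-1)}=(1+o(1))\,2\epsilon\cosh\omega\;e^{2\theta-\gamma}.$$

With the $L^4$ bound, this shows that $Y-e^{2\theta-\gamma\operatorname{sgn}S(h)}\to0$ in $L^2$, uniformly in $a$ and $b$.

Gaussian integration gives

$$\mathbb E\,e^{2\theta\pm\gamma}=e^{4\theta+\beta^2b},\qquad\mathbb E[\cosh\omega\tanh^2\omega]=\tfrac12e^{-\beta^2b}(e^{4\beta^2b}-1).$$

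The $L^2$ norm of $\cosh\omega\tanh^2\omega$ is $O(b)$, so the relative error remains $o(1)$ as $b\to0$. By (F.2),

$$T_\pi^\perp\sim4\epsilon^2e^{4\beta^2q}(e^{4\beta^2b}-1),$$

which is (F.3).

**Step 4: the weight side.** Let $\mathsf t(r)=\operatorname{Var}\mathbb E[\zeta_1|\sqrt r\zeta_1+z]$, so that $\mathsf t(r)\asymp\min(r,1)$. We claim that, uniformly in $r\ge0$,

$$T_\nu^\perp(r_0\Pi_0+r\Pi_\perp)=(1+o(1))\,\mathsf t(r).\tag{F.4}$$

Since $r_0/P\to\infty$, the observation determines $S(x)$ and $\eta$ with error probability $o(1)$. Revealing them changes $\langle d^2\rangle$ by $o(1)$ in $L^2$. The observation is then equivalent to $(S(x),\eta,\tilde y)$, where $\tilde y=\sqrt r\,x+z$.

Given $(\eta,\tilde y)$, the coordinates of $x$ are independent. Splitting them into disjoint pairs and using exchangeability gives

$$I\big(x_1,x_2;S(x)\,\big|\,\eta,\tilde y\big)\le\frac{\ln(P+1)}{\lfloor P/2\rfloor}.$$

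By Pinsker's inequality, $\langle d^2\rangle=\mathbb E[d^2|\eta,\tilde y]+o(1)$ in $L^2$.

Insert this in the first form of (F.2). The main term is $\mathsf t(r)$, by the same identity for the law of $x$ given $\eta$. The error is $o(\min(r,1))$, because $\tanh^2\omega$ has $L^2$ norm $O(\min(r,1))$. This proves (F.4).

Combining (2), (F.3) and (F.4) gives $b=(1+o(1))\,\mathsf t\big((1+o(1))\lambda U'(b)\big)$. Since $\mathsf t'(0)U''(0)=16\beta^4v^2=1/\lambda_0$, we obtain the following gap property.

(F.5) *For each $\lambda_1<\lambda_0$ there is $b_0>0$ such that $b\notin(0,b_0)$ whenever $\lambda\le\lambda_1$ and $P$ is large.*

**Step 5: the potential.** By concavity and symmetry, the supremum in (F.1) may be restricted to $B=s_0\Pi_0+s\Pi_\perp$. Revealing $S(x)$ and $\eta$ shows that $I(x;y)\le P\,i(s)+\ln(2P+2)$. For $s_0=s$, conditioning on $\eta$ gives $I(x;y)\ge P\,i(s)$.

Restricting the supremum defining $J$ to $r\le L$ changes it by at most $i(\infty)-i(L)$, which tends to zero as $L\to\infty$. Therefore

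$$\psi_\nu^*(a\Pi_0+b'\Pi_\perp)=P\,J(b')+o(P),$$

uniformly in $a\in[a_*-1,a_*]$ and $b'\in[0,v]$. Integrating (F.3) now gives

$$\Phi(a\Pi_0+b'\Pi_\perp)-\Phi(a\Pi_0)=P\Big[\frac\lambda2U(b')-J(b')+o(1)\Big].$$

The function $J$ is continuous on $[0,v]$. So every limit point of $b$ maximizes $\frac\lambda2U-J$.

**Step 6: conclusion.** We have $i'=(v-\mathsf t)/2$, so $2J'$ is the inverse function of $\mathsf t$, and $J(0)=0$. Expanding the scalar posterior mean gives $\mathsf t(r)=v^2r+v^2(3q-1)r^2+O(r^3)$. Hence

$$\frac{2J(b)}{U(b)}=\lambda_0\Big[1+\frac23\Big(\frac{1-3q}{v^2}-2\beta^2\Big)b+O(b^2)\Big].$$

This ratio is continuous and positive on $(0,v]$. So $0<\lambda_*\le\lambda_0$, and $\lambda_*<\lambda_0$ if $2\beta^2v^2>1-3q$.

If $\lambda<\lambda_*$, the only maximizer of $\frac\lambda2U-J$ is $0$. Then $b\to0$, and (F.5) forces $b=0$ for large $P$. If $\lambda>\lambda_*$, the maximizers are bounded away from $0$, so $b>0$ for large $P$. Monotonicity in $\alpha$ gives the asymptotics of $\alpha_{\rm PSB}$.

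When $\lambda_*<\lambda_0$, apply (F.5) with $\lambda_1\in(\lambda_*,\lambda_0)$. Just above the threshold, $b>0$ implies $b\ge b_0$, and monotonicity extends this to all larger $\alpha$. This proves Theorem 3. ∎
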